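# How many prices must a warmstart change? Sharp bounds for the primal-dual column generation method

Claude

*Autonomous unpublished manuscript*

**Keywords:** interior point methods, warmstarting, column generation, linear programming, lower bounds

## Abstract

After columns are added to a restricted master problem, the warmstart of Gondzio and González-Brevis can repair a stored iterate with barrier parameter $\mu$ by changing one dual variable, or price, per column. Their guarantee covers cuts of depth $O(\mu)$ and bounds the new complementarity products from below only by a multiple of $\mu^2$. We show that both limitations are unavoidable if a bounded number of prices change and the old products remain $O(\mu)$. We also determine the cost of removing them.

The setting is a non-negative integer matrix with bounded row and column sums and a singleton column in every row, together with a bounded, well-centred stored iterate and small $\mu$. In the worst case, a cut of depth $d$ with $64\mu\le d\le1$ requires $\Theta(d/(\varepsilon\mu)^2)$ price changes if the old products may move by a factor $1+\varepsilon$, where $\mu\le\varepsilon\le1$. For a sufficiently shallow cut and fixed $\varepsilon$, a new product $w\mu$ with $w\le1$ requires $\Theta(1+w/\mu)$ changes. The upper bounds are independent of the dimensions, and the lower bounds hold however the warmstart is computed. We also find the optimal exponents for bounded, well-conditioned problems without singleton columns, and they are larger.

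## 1 Introduction

A primal-dual column generation method [9] solves a sequence of restricted master problems (RMPs) approximately and sends well-centred dual solutions to a pricing oracle. The columns which come back cut off the current dual solution. A warmstart has to repair this while keeping the complementarity products balanced.

A few sparse columns are a local modification of the RMP, so it is natural to ask whether the repair can be local too. This matters to the oracle as well, since a reduced cost is unaffected when the prices of its rows stay fixed. In this paper we determine how many prices have to change.

Yildirim and Wright [15] and Gondzio and Grothey [10] have given conditions under which least-squares or Newton corrections absorb a perturbation of the data. Gondzio [7] has developed restoration directions for new cuts, and Goffin and Vial [6] have bounded the number of Newton steps needed after several central cuts. More recently, Chen, Goulart and Jones [3] have constructed centred warmstarts for conic problems. These corrections generally alter all the variables.

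Gondzio and González-Brevis [8] have exploited the non-negativity of the matrices found in combinatorial applications. They restore feasibility through two linear programs which minimize sums of relative changes. When $k$ columns arrive, their dual auxiliary problem has $k$ equations, so a basic optimal solution changes at most $k$ prices. Their Theorem 4.7 places the result in an expanded symmetric neighbourhood of the central path. It requires cuts of depth $O(\mu)$, and the lower limit of that neighbourhood is $O(\mu^2)$ for small $\mu$.

The closest results on locality that we know concern the decay of sensitivity with distance. They include those of Demko, Moss and Smith [4] for matrix inverses, Rebeschini and Tatikonda [12] for network flows, and Shin, Anitescu and Zavala [14] for nonlinear programs. In our setting the normal equations have condition number $O(\mu^{-2})$, for which the estimate of [4] gives a decay length $O(1/\mu)$. A ball of that radius can contain a number of rows exponential in $1/\mu$.

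We show that polynomially many changes suffice and we identify the exponents. The table gives the worst-case number of changed prices after one column is added. The matrix is non-negative and integer with bounded row and column sums, the stored iterate is bounded and well-centred, and the old products may move by a fixed factor. The constants $c$ and $C$ are suitably small and large, respectively.

| | A singleton column in every row | Smallest singular value bounded below, new slacks bounded |
|---|---|---|
| Depth $d\le c\mu$, new product $w\mu$ | $\Theta(1+w/\mu)$ | $O(1+(w/\mu)^2)$ and $\Omega((w/\mu)^{\kappa})$ |
| Depth $C\mu\le d\le1$ | $\Theta(d/\mu^2)$ | $O(d/\mu^3)$ and $\Omega(d/\mu^{1+\kappa})$ |

Here $\kappa<2$ can be arbitrarily close to 2, with the constants of the examples depending on $\kappa$. There is a jump between the two rows. If the new product may be as small as $\mu^2$, the number of changes rises from $O(1)$ to $\Omega(1/\mu)$ while the depth grows only by a constant factor.

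Several ingredients are borrowed. Describing optimality by monotone curves is the viewpoint of monotropic programming [13]. Tolerances in complementary slackness and dual coordinate ascent come from relaxation methods [2]. Non-smooth penalties on price changes are used in stabilized column generation [11], and bounding a support through a residual threshold is familiar from local graph clustering [1, 5]. Our upper bound for singleton columns applies such a threshold in the primal and dual spaces at once, on complementary sets of columns.

The paper is organized as follows. Sections 2 and 3 fix the notation. In Section 4 we construct sparse warmstarts and give a local algorithm. In Section 5 we prove the lower bounds. Section 6 summarizes the results.

## 2 Primal-dual interior point methods

Consider the pair

$$\min\ c^Tx\ \text{ s.t. } Ax=b,\ x\ge0,\qquad \max\ b^Ty\ \text{ s.t. } A^Ty+s=c,\ s\ge0, \tag{2.1}$$

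where $A\in\mathbb R^{m\times n}$ has full row rank and its columns are indexed by $N$. A point $(x,y,s)$ is *feasible* if it satisfies both sets of constraints, and *strictly feasible* if also $(x,s)>0$. We call the components of $y$ *prices*.

The stored iterate $(x^0,y^0,s^0)$ is strictly feasible and lies in the symmetric neighbourhood of the central path. That is, for some $\gamma\in(0,1]$ and $\mu\in(0,1]$,

$$\gamma\mu\le p_j:=x_j^0s_j^0\le\mu/\gamma,\qquad j\in N. \tag{2.2}$$

## 3 Column generation

The oracle returns $k$ columns $A_j$ with costs $c_j$, indexed by a set $K$ disjoint from $N$. Appending them to (2.1) gives the *new RMP*. The *depth* of cut $j\in K$ is $d_j=A_j^Ty^0-c_j$. We allow it to have either sign.

For a feasible point of the new RMP, write $\Delta y=y-y^0$, and write $\Delta x_j=x_j-x_j^0$ and $\Delta s_j=s_j-s_j^0$ for $j\in N$. Price $i$ is *changed* if $\Delta y_i\ne0$.

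The vector $(\Delta x_N,x_K)$ lies in the null space of the enlarged matrix, and $(\Delta s_N,s_K+d)$ lies in its row space. Therefore

$$-\sum_{j\in N}\Delta x_j\Delta s_j=\sum_{j\in K}x_j(s_j+d_j). \tag{3.1}$$

## 4 Sparse warmstarts

Throughout this section we assume the following.

**(A.1)** The enlarged matrix is non-negative and integer, has no zero column, and has all row and column sums at most $\Gamma$.

**(A.2)** $\|(x^0,s^0)\|_\infty\le U$, where $U\ge1$.

For integer matrices, bounded row and column sums are equivalent to the bounded largest singular value assumed in [8]. From (2.2), (A.1) and (A.2) we obtain

$$x_j^0,\ s_j^0\ge\gamma\mu/U,\qquad b_i\le\Gamma U,\qquad x_j\le\Gamma U\ \text{ at every feasible point}. \tag{4.1}$$

Three further assumptions are used only where stated.

**(A.3)** For every row $i$, some old column has its only non-zero entry in row $i$.

**(A.4)** $\sigma_{\min}(A)\ge\sigma>0$.

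**(A.5)** Every feasible point of the new RMP whose products are all at most $2\mu/\gamma$ has $\|s\|_\infty\le U$.

The singleton columns of (A.3) are supplied, for instance, by homogeneous cutting patterns or single-customer routes. Assumptions (A.4) and (A.5) correspond to the conditioning and boundedness assumptions of [8].

### 4.1 Centrality

Fix $\varepsilon,w\in(0,1]$ and put

$$\lambda=1+\varepsilon,\qquad E=kw\mu+\Gamma U\sum_{j\in K}\max\{d_j,0\}.$$

We use the extra width of the neighbourhood to hold one variable of each old pair fixed until its partner has moved by a factor $\lambda$. Given a partition $N=P\cup D$, define a curve $G_j\subset(0,\infty)^2$ for each column by

$$\begin{aligned}
x&=\operatorname{med}\{p_j/(\lambda s),\ x_j^0,\ \lambda p_j/s\}, && j\in P,\\
s&=\operatorname{med}\{p_j/(\lambda x),\ s_j^0,\ \lambda p_j/x\}, && j\in D,\\
xs&=w\mu, && j\in K,
\end{aligned}$$

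where $\operatorname{med}$ denotes the median. On these curves each old product lies in $[p_j/\lambda,\lambda p_j]$. Since $\lambda-1\ge1-1/\lambda\ge\varepsilon/2$, we also have

$$\begin{aligned}
j\in P,\ \Delta x_j\ne0\ &\Longrightarrow\ \Delta x_j\Delta s_j<0\ \text{ and }\ |\Delta s_j|\ge\varepsilon s_j^0/2,\\
j\in D,\ \Delta s_j\ne0\ &\Longrightarrow\ \Delta x_j\Delta s_j<0\ \text{ and }\ |\Delta x_j|\ge\varepsilon x_j^0/2.
\end{aligned} \tag{4.2}$$

**Lemma 4.1** *For every partition, the new RMP has a strictly feasible point with $(x_j,s_j)\in G_j$ for all $j$. This point satisfies*

$$\sum_{j\in P}\frac{|\Delta x_j|}{x_j^0}+\sum_{j\in D}\frac{|\Delta s_j|}{s_j^0}\le\frac{2E}{\varepsilon\gamma\mu}. \tag{4.3}$$

**Proof.** Each $G_j$ is the graph of $-\partial\psi_j$ for a convex function $\psi_j$ on $(0,\infty)$ which tends to $+\infty$ at zero. For $j\in D\cup K$, take a primitive of $-s$ as a function of $x$. For $j\in P$, take

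$$\psi_j(x)=\max\{-\lambda p_j\ln(x/x_j^0),\ -(p_j/\lambda)\ln(x/x_j^0)\}.$$

The primal feasible set of the new RMP is compact by (4.1). It contains a positive point because $x^0>0$ and $A$ has full row rank. Hence $\sum_j(c_jx_j+\psi_j(x_j))$ attains its minimum over this set at some $x>0$. The optimality conditions provide $y$ with $s_j:=c_j-A_j^Ty\in-\partial\psi_j(x_j)$ for all $j$. This proves existence.

By (4.2), each term $-\Delta x_j\Delta s_j$ in (3.1) is at least $\varepsilon p_j/2$ times the corresponding term in (4.3). By (4.1), the right-hand side of (3.1) is at most $E$. Since $p_j\ge\gamma\mu$, (4.3) follows. □

The duality gap of this point is at most $1+\varepsilon$ times the old gap plus $kw\mu$, whatever the depth of the cuts.

### 4.2 Problems with singleton columns

**Theorem 4.2** *Let (A.1)–(A.3) hold. The new RMP has a strictly feasible point whose old products are within a factor $1+\varepsilon$ of their stored values, whose new products equal $w\mu$, and which changes at most*

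$$q=\Gamma k+\frac{4\Gamma U^2E}{(\varepsilon\gamma\mu)^2}$$

*prices and at most $3\Gamma^2q$ old pairs $(x_j,s_j)$.*

**Proof.** Let $D$ contain one singleton column $j(i)$ for each row $i$, let $P=N\setminus D$, and apply Lemma 4.1. At most $\Gamma k$ rows meet a new column. Let $i$ be any other row whose price is changed. Then $\Delta s_{j(i)}\ne0$, so (4.1), (4.2) and the equation of row $i$ give

$$\frac{\varepsilon\gamma\mu}{2U}\le|\Delta x_{j(i)}|\le\sum_{j\in P}A_{ij}|\Delta x_j|.$$

By (4.3), the right-hand sides sum to at most $2\Gamma UE/(\varepsilon\gamma\mu)$. Thus at most $q$ rows have a changed price or meet a new column.

Consequently at most $\Gamma q$ old slacks change. For $j\in P$, the value $x_j$ changes only if $s_j$ does. The value $x_{j(i)}$ changes only if row $i$ meets a new column or a changed column of $P$, and there are at most $q+\Gamma^2q$ such rows. □

### 4.3 General problems and shallow cuts

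Without (A.3), all the primal variables may have to change. For example, take a square matrix with 2 on the diagonal and 1 just below it, and add the first unit vector as a column. The number of changed prices can nevertheless be bounded.

**Theorem 4.3** *Let (A.1), (A.2) and (A.4) hold, and put*

$$\Lambda=\frac{2UE}{\varepsilon\gamma\mu},\qquad \eta=\frac{\varepsilon\gamma\mu}{4\Gamma^2U}.$$

*The new RMP has a strictly feasible point whose old products are within a factor $(1+\varepsilon)^2$ of their stored values, whose new products equal $w\mu$, and which changes at most $\Gamma k+\Lambda^2/(\sigma\eta)^2$ prices. If (A.5) also holds, it changes at most $\Gamma k+U\Lambda/(\sigma\eta)^2$ prices.*

**Proof.** Apply Lemma 4.1 with $D=N$. Then $\|\Delta s_N\|_1\le\Lambda$. Hence $\|\Delta s_N\|_2^2$ is at most $\Lambda^2$, and under (A.5) it is at most $U\Lambda$. Moreover, $\|\Delta y\|_2\le\|\Delta s_N\|_2/\sigma$.

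Reset $y_i$ to $y_i^0$ whenever $|\Delta y_i|\le\eta$ and row $i$ meets no new column. At most $\Gamma k+\|\Delta y\|_2^2/\eta^2$ changed prices remain, and the new slacks are unaffected.

Before the reset each old slack was at least $\gamma\mu/(2\Gamma U)$, by (4.1). It moves by at most $\Gamma\eta$, which is at most a fraction $\varepsilon/2$ of its value. It therefore stays positive and changes by a factor of at most $1+\varepsilon$. □

For shallow cuts, the depth can first be removed by a downward price correction of the kind used in [8].

**Corollary 4.4** *Suppose that $0\le d_j\le\varepsilon\gamma\mu/(\Gamma U)$ for all $j\in K$. Then the price bound of Theorem 4.2 and the first bound of Theorem 4.3 hold with $E=kw\mu$ and with $2U$ in place of $U$, if the old products may move by one more factor $1+\varepsilon$.*

**Proof.** Select a row of each new column and lower each selected price by $\max_jd_j$. All depths become non-positive. Each old slack rises by at most $\varepsilon\gamma\mu/U\le\varepsilon s_j^0$. Now use this point as the stored iterate. The bounds in question do not use the upper inequality in (2.2), and the selected rows are already counted in the term $\Gamma k$. □

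Taking $k=1$ gives the four upper bounds in the table.

### 4.4 Algorithm

Under (A.3), a sparse warmstart can be found without reading the whole problem. Keep the partition of Theorem 4.2 and let $X_j(s)=\{x:(x,s)\in G_j\}$. This set is a single number, except that $X_j(s_j^0)=[x_j^0/\lambda,\lambda x_j^0]$ for $j\in D$.

On the set where all slacks $s_j(y)=c_j-A_j^Ty$ are positive, define the concave function

$$\Phi(y)=b^Ty+\sum_{j\in N\cup K}\int_1^{s_j(y)}X_j(s)\,ds.$$

Put $S=5\Gamma^2U/\gamma^2$ and $\tau=\varepsilon\gamma\mu/(8S)$. Call row $i$ *settled* if the set $b_i-\sum_jA_{ij}X_j(s_j(y))$ meets $[-\tau,\tau]$.

**Algorithm 1** Local warmstart

**Step 1:** Start from $y^0$. Select a row of each new column and lower each selected price by $2U$.

**Step 2:** While some row $i$ is unsettled, find the maximizer $\hat y_i$ of $\Phi$ in coordinate $i$. If $y_i\ne y_i^0$ and $y_i^0$ lies in the closed interval between $y_i$ and $\hat y_i$, *reset* $y_i$ to $y_i^0$. Otherwise set $y_i=\hat y_i$.

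**Step 3:** Set $x_j=X_j(s_j(y))$ for $j\in P\cup K$. Obtain each $x_{j(i)}$ from the equation of row $i$.

**Theorem 4.5** *Let (A.1)–(A.3) hold and let $0\le d_j\le U$. Algorithm 1 stops after $O(k/(w\varepsilon^2\mu^3))$ updates, with a constant depending only on $\Gamma$, $U$ and $\gamma$. Each update solves one monotone scalar equation and reads a bounded number of entries. The output satisfies Theorem 4.2 with the factor $(1+\varepsilon)^2$ and with $2q$ in place of $q$.*

**Proof.** The maximizer exists because the derivative in coordinate $i$ tends to $b_i>0$ as $y_i\to-\infty$, and to $-\infty$ when a slack approaches zero.

We first bound the iterates. After Step 1 the new slacks are at least $U$, and all values of the $X_j$ are at most $2U$. At $\hat y_i$ the equation of row $i$ holds with non-negative terms, so those values are at most $\Gamma U$. By monotonicity, all values remain at most $2\Gamma U$ during every update.

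Positivity of the singleton slacks gives $\Delta y_l\le U$ for all $l$. Since $b_i\ge\gamma\mu/U$, at $\hat y_i$ some column $j$ of row $i$ has value at least $\gamma\mu/(\Gamma U)$, and hence slack at most $2\Gamma U/\gamma^2$. That slack is at least $-U-\Gamma U-A_{ij}\Delta y_i$. Thus $\Delta y_i\ge-4\Gamma U/\gamma^2$, and all slacks remain at most $S$.

Next we count the updates. Away from the jumps, $|X_j'|\le2X_j^2/(w\gamma\mu)$. During an update which is not a reset, the derivative of $\Phi$ in the direction of motion falls from more than $\tau$ to zero, with Lipschitz constant $O(1/(w\mu))$. Such an update therefore gains $\Omega(w\mu\tau^2)$. Resets do not decrease $\Phi$, and they outnumber the other updates by at most $k$.

Write $\Phi=\Phi_0+w\mu\sum_{j\in K}\ln s_j$. The function $\Phi_0$ is maximized at $y^0$, because $x_j^0\in X_j(s_j^0)$ and $Ax^0=b$. Step 1 lowers it by at most $2k\Gamma U^2$. The logarithmic term is non-negative after Step 1 and never exceeds $k\ln S$. The total gain is thus $O(k)$, which proves the bound on updates.

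A row's status depends only on the columns which meet it. The unsettled rows can therefore be kept in a list using $O(k)$ initial checks and $O(1)$ checks per update. Step 3 concerns only the rows and columns examined in this way.

Finally, each $x_{j(i)}$ in Step 3 is within $\tau$ of some $\tilde x\in X_{j(i)}(s_{j(i)})$, and $\tau\le(\varepsilon/4)\min\{\tilde x,x^0_{j(i)}\}$. Hence the output is strictly feasible and its products lie in the stated range. The second line of (4.2) holds with $\varepsilon/4$ in place of $\varepsilon/2$. Identity (3.1) then bounds the sum over $P$ in (4.3) as before, and the proof of Theorem 4.2 applies with the loss of a factor two. □

## 5 Lower bounds

### 5.1 A family of restricted master problems

The rows are the nodes of a tree with root $0$. Each node $v\ne0$, with parent $\pi(v)$, has a *main column* with positive integer entries $\alpha_v$ in row $v$ and $\beta_v$ in row $\pi(v)$. Its variables are $(x_v,s_v)$. Each node in a set $W$ containing the root also has a *spare column*, the unit vector $e_v$, with variables $(x_v',s_v')$.

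The stored iterate has all prices equal to one and

$$(x_v,s_v)=(1,\mu),\qquad (x_v',s_v')=(\mu,1).$$

We define $b$ and $c$ to make this point feasible. It then lies exactly on the central path. The new column is $e_0$, with cost $1-d$ and variables $(\bar x,\bar s)$, so its depth is $d\in[0,1]$.

Put $g_0=1$, $g_v=-(\beta_v/\alpha_v)g_{\pi(v)}$ and $\omega_v=|g_v|$. For a feasible point of the new RMP, define

$$z_v=-\frac{\Delta y_v}{g_v},\qquad f_0=\bar x,\qquad f_v=\alpha_vg_v\Delta x_v\ \ (v\ne0),\qquad h_v=-g_v\Delta x_v',$$

with $h_v=0$ outside $W$. The primal equations, multiplied by $g_v$, and the dual equations become

$$f_v=h_v+\sum_{v':\,\pi(v')=v}f_{v'},\qquad \Delta s_v=\alpha_vg_v(z_v-z_{\pi(v)}),\qquad \Delta s_v'=g_vz_v,\qquad z_0=d+\bar s. \tag{5.1}$$

One may read $z$ as a voltage, $f$ as a current and $h$ as a leak. The next lemma says that if the leaks are small, a large enough voltage at the root reaches every node.

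Let $\varepsilon>0$, and choose $\theta_v\in(0,\frac12]$ for $v\ne0$ and $\theta_v'\in(0,\frac12]$ for $v\in W$. Put

$$u_v=\frac{2\mu(\varepsilon+\theta_v)}{\omega_v},\qquad l_v=2\mu(\varepsilon+\theta_v')\,\omega_v,$$

with $u_0=0$ and with $l_v=0$ outside $W$. Let $u[v]$ be the sum of $u$ along the path from the root to $v$. Let $l[v]$ be the sum of $l$ over the subtree rooted at $v$.

**Lemma 5.1** *Suppose that $Z$ satisfies*

$$u[v]\le Z\ \text{ for all } v,\qquad 2Z\omega_v\le\theta_v'\ \text{ for } v\in W,\qquad l[v]\le\theta_v\omega_v\ \text{ for } v\ne0. \tag{5.2}$$

*Consider a feasible point whose old products differ from $\mu$ by at most $\varepsilon\mu$. If at least one price is unchanged, then $d+\bar s\le Z$ and $\bar x\le l[0]$.*

**Proof.** For a main column, $|\Delta s_v|>2\mu(\varepsilon+\theta_v)$ implies that $\Delta x_v$ has the opposite sign and $|\Delta x_v|>\theta_v$. Otherwise, according to the sign of $\Delta s_v$, we would have

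$$x_vs_v-\mu\ge(1-\theta_v)\Delta s_v-\theta_v\mu>\varepsilon\mu\quad\text{or}\quad x_vs_v-\mu\le(1+\theta_v)\Delta s_v+\theta_v\mu<-\varepsilon\mu.$$

The same statement holds for spare columns, with $\theta'_v$ and with the roles of $x$ and $s$ exchanged. By (5.1), $f_v(z_{\pi(v)}-z_v)=-\Delta x_v\Delta s_v$ and $h_vz_v=-\Delta x_v'\Delta s_v'$. We obtain two rules:

(i) If $|z_{\pi(v)}-z_v|>u_v$, then $f_v$ has the sign of $z_{\pi(v)}-z_v$ and $|f_v|>\theta_v\omega_v$.

(ii) If $h_v>l_v$, then $z_v>\theta_v'/\omega_v\ge2Z$.

We show by induction from the leaves that

$$z_v\le Z+u[v]\ \Longrightarrow\ f_v\le l[v]. \tag{5.3}$$

The hypothesis gives $z_v\le2Z$, so $h_v\le l_v$ by (ii). Let $v'$ be a child of $v$. If $z_{v'}\le Z+u[v']$, then $f_{v'}\le l[v']$ by induction. Otherwise $z_v-z_{v'}<-u_{v'}$, and (i) gives $f_{v'}<0$. Substitution in (5.1) proves (5.3).

Now suppose that $z_0>Z$. We claim that $z_v>Z-u[v]$ for every $v$. At a node nearest to the root where this fails, $z_{\pi(v)}-z_v>u_v$. Then (i) gives $f_v>\theta_v\omega_v\ge l[v]$, which contradicts (5.3). Hence every $z_v$ is positive and every price is changed.

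An unchanged price therefore forces $d+\bar s=z_0\le Z$. Applying (5.3) at the root gives $\bar x\le l[0]$. □

We use trees with integer parameters $a,L,r\ge0$ and $t\ge2$. The *stem* is a path $0,1,\dots,a+L$. Its first $a$ edges have $(\alpha,\beta)=(1,2)$, and the others have $(1,1)$. Each of the nodes $a,\dots,a+L$ is also the root of a complete $B$-ary tree of height $r$ whose edges have $(\alpha,\beta)=(t,1)$. A node at level $\ell$ of an attached tree has $\omega_v=2^at^{-\ell}$, and $m\ge(L+1)B^r$.

There are two variants:

- In the *full* variant, $L=0$, $t=2$, $B=4$, and $W$ contains every node.
- In the *reduced* variant, $B=t^2-1$ and $W$ is the stem.

**Lemma 5.2** *Both variants satisfy (A.1), (A.2), (A.4) and (A.5), with constants depending only on $t$ and $\gamma$. The full variant has entries in $\{0,1,2\}$ and satisfies (A.3).*

**Proof.** Assumption (A.1) holds with $\Gamma=B+t+2$, and (A.2) is immediate. The full variant contains an identity matrix, which gives (A.3) and (A.4).

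In the reduced variant, let $(Qy)_v=y_{\pi(v)}$ off the stem and $(Qy)_v=0$ on it. Then $\|Q\|_2\le\sqrt B$, and

$$t\|A^Ty\|_2\ge\|ty+Qy\|_2\ge(t-\sqrt B)\|y\|_2.$$

This proves (A.4).

For (A.5), take a feasible point with products at most $2\mu/\gamma$. The spare slacks give $\Delta y_v\le1$ on $W$. If $v\notin W$, its subtree has no spare column, so $f_v=0$ and $x_v=1$.

Consider a row $v\in W$ and disregard these fixed columns. The remaining columns contribute at least $\mu$ to the row. One of them thus has value at least $\mu/\Gamma$ and slack at most $2\Gamma/\gamma$. Its other row, if any, belongs to $W$ and has entry at most 2. Since $d\le1$, it follows that $|\Delta y_v|\le M:=2\Gamma/\gamma+3$.

Outside $W$ we have $|\Delta y_v|\le(|\Delta y_{\pi(v)}|+2/\gamma)/t\le M$ by induction. All slacks are therefore at most $U:=1+\Gamma M$. □

### 5.2 Deep cuts

The first bound matches Theorem 4.2 in the depth, the barrier parameter and the expansion of the neighbourhood.

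**Theorem 5.3** *Let $\mu\le2^{-10}$, $\varepsilon\ge\mu$ and $32(1+\varepsilon)\mu\le d\le1$. There is an instance of the full variant in which every feasible point whose old products differ from $\mu$ by at most $\varepsilon\mu$ changes at least $d/(256\varepsilon\mu)^2$ prices.*

**Proof.** If $\sqrt d<128\varepsilon\mu$, the claim asks for only one changed price, and the cut forces this. Otherwise choose $a,r\ge0$ with

$$\frac1{\sqrt d}\le2^a<\frac2{\sqrt d},\qquad \frac{\sqrt d}{256\varepsilon\mu}<2^r\le\frac{\sqrt d}{128\varepsilon\mu}.$$

Since $2^{r+2}\le\mu^{-2}$, we have $\mu(r+2)\le1/32$. Set

$$Z=d/8,\qquad \theta_v=2^{-\operatorname{depth}(v)-1},\qquad \theta_v'=2Z\omega_v\le1/2.$$

The second condition in (5.2) holds by definition. For the first,

$$u[v]\le2\mu\varepsilon(1+2^{r-a+1})+\mu\left(\tfrac13+r4^{-a}\right)\le\left(2\varepsilon+\tfrac13\right)\mu+\frac d{32}+\frac d{32}\le Z.$$

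For the third, we use $\sum_v\omega_v\le2^{a+r+1}$ and $\sum_v\omega_v^2\le(r+2)4^a$ to obtain

$$l[0]=2\mu\varepsilon\sum_v\omega_v+\frac{\mu d}2\sum_v\omega_v^2\le\frac1{16}+2\mu(r+2)\le\frac18.$$

On the stem, $\theta_v\omega_v=1/2\ge l[v]$. At level $\ell$ of the attached tree, $\theta_v\omega_v=4^{-\ell}/2$, while $l[v]\le4^{-\ell}l[0]$ by symmetry. Thus (5.2) holds. Since $d>Z$, Lemma 5.1 shows that all $m\ge4^r$ prices are changed. □

### 5.3 Shallow cuts and general problems

The remaining bounds require only an upper limit on the old products.

**Theorem 5.4** *Let $\delta\ge2$, $\nu=\delta\mu\le1/64$ and $w\in(0,1]$. Let $t\ge2$ be an integer and put $\kappa=\log(t^2-1)/\log t$. Call a feasible point admissible if its old products are at most $\nu$.*

*(a) For any $d\in[0,1]$, there is an instance of the full variant in which every admissible point with $\bar x\bar s\ge w\mu$ changes at least $w/(256\delta^2\mu)$ prices.*

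*(b) For any $d\in[0,1]$, there is an instance of the reduced variant in which every admissible point with $\bar x\bar s\ge w\mu$ changes at least $\big(w/(32t\delta^2\mu)\big)^\kappa$ prices.*

*(c) For any $d\in[64\nu,1]$, there is an instance of the reduced variant in which every admissible point changes at least $(d/(64\nu))\,(64t\nu)^{-\kappa}$ prices.*

**Proof.** In Lemma 5.1 take $\varepsilon=\delta-\frac12$ and $\theta_v=\theta_v'=\frac12$. Admissible points satisfy its hypothesis on products. Moreover, $u_v=2\nu/\omega_v$ for $v\neq0$, and $l_v=2\nu\omega_v$ on $W$. With $t=2$ in the full variant, put

$$R=1+2^{-a}(L+2t^r),\qquad F=\begin{cases}2^{a+r+1}&\text{in the full variant},\\ 2^a(L+2)&\text{in the reduced variant}.\end{cases}$$

Summing geometric series gives $u[v]\le2\nu R$ and $l[v]\le2\nu F\omega_v$. Also $\omega_v\le2^a$. Hence (5.2) holds with $Z=2\nu R$ provided that

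$$4\nu F\le1,\qquad 8\nu\,2^aR\le1. \tag{5.4}$$

Under (5.4), an admissible point with an unchanged price satisfies

$$d\le2\nu R,\qquad \bar x\bar s\le4\nu^2FR. \tag{5.5}$$

In each case we choose parameters for which (5.4) holds and (5.5) is impossible, so that all $m$ prices change. If the integer $r\ge0$ requested in (a) or (b) does not exist, the claimed bound is below one. It then holds because $\bar s>0$ forces the root price to change.

(a) Take $a=0$ and the largest $r$ with $4^r\le w\mu/(64\nu^2)$. Then $2^r\le1/(8\sqrt\nu)$, $F=2^{r+1}$ and $R\le2^{r+2}$, which give (5.4). Furthermore, $4\nu^2FR\le32\nu^24^r<w\mu$ and $m\ge4^r>w\mu/(256\nu^2)$.

(b) Take $a=L=0$ and the largest $r$ with $t^r\le w\mu/(32\nu^2)$. Then $F=2$ and $R\le3t^r\le3/(32\nu)$, which give (5.4). Furthermore, $4\nu^2FR\le24\nu^2t^r<w\mu$ and $m\ge(t^r)^\kappa>(w\mu/(32t\nu^2))^\kappa$.

(c) Take $1/d\le2^a<2/d$, $L=\lfloor d/(64\nu)\rfloor$ and the largest $r$ with $t^r\le1/(64\nu)$. Then

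$$F\le\frac3{32\nu},\qquad 2^aR=2^a+L+2t^r\le\frac5{64\nu},$$

which give (5.4). Furthermore, $2\nu R\le5d/32<d$ and $m\ge(L+1)(t^r)^\kappa$, which exceeds the stated bound. □

Since $\kappa\to2$ as $t\to\infty$, the table is proved. A direct sum of $k$ copies multiplies each lower bound by $k$, so the linear dependence on $k$ in Theorem 4.2 is also sharp.

To see what this means for [8], fix $\delta\ge2$ with $\delta\mu\le2^{-10}$. Consider any strategy which, after one column is added, returns a feasible point with old products at most $\delta\mu$ and changes at most $q$ prices of the stored iterate.

- By Theorem 5.4(a), it cannot guarantee a new product of at least $w\mu$ for any $w\in(256\delta^2q\mu,\,1]$.
- By Theorem 5.3 with $\varepsilon=\delta$, it cannot handle all cuts of depth $32(1+\delta)\mu$ unless $q\ge1/(2048\delta\mu)$.

For bounded $q$, the orders $\mu^2$ and $\mu$ in Theorem 4.7 of [8] are therefore the best possible.

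## 6 Conclusions

We have determined how many prices a feasible, well-centred warmstart may have to change for bounded problems with non-negative integer matrices of bounded row and column sums. With singleton columns, the upper and lower bounds agree up to constant factors in the shallow and deep ranges considered. A local algorithm attains the same order of sparsity with work independent of the dimensions. For well-conditioned problems without singleton columns, the exponents are larger and cannot be lowered over the whole class.

The upper bounds are informative when the number of rows is large compared with the relevant power of $1/\mu$, and we make no claim about practical running times. For fixed $\varepsilon$ and $w$ and one cut of constant depth, our bound for Algorithm 1 is $O(\mu^{-3})$ updates, while only $O(\mu^{-2})$ prices change. Whether the work can be reduced to the size of the output is left open.
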